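\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}[example]{Theorem}
\newtheorem{definition}[example]{Definition}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{problem}[example]{Problem}
\newtheorem{remark}[example]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}^{ad}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A Short Proof of the Maximum Principles\\ for Memory Mean-Field Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
A memory mean-field process is a jump diffusion whose coefficients depend on the
recent past of the process and of its law. Agram and {\O}ksendal gave a sufficient
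and a necessary maximum principle for controlling such a process under partial
information, assuming Lipschitz coefficients and the solvability of two adjoint
equations.
\begin{itemize}
\item We deduce both principles from one exact formula for the increment of the
performance functional. Its error terms are Taylor remainders, which are nonpositive
under concavity and negligible when the derivatives are bounded. Neither the state
nor its law is differentiated with respect to the control.
\item We keep the original convention for differentiating the Hamiltonian in the law,
and we state the joint differentiability and the integrability that the original
proofs use. The first-order condition holds at almost every time. Examples show that
the convention, the joint differentiability and the word ``almost'' cannot be dropped.
\item As an application, under a further integrability condition and with a modified
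concavity assumption, we replace the operator-valued adjoint equation by two extra
terms in the real-valued one.
\end{itemize}

\section{Introduction}

This paper concerns the controlled mean-field stochastic functional differential
equation (mf-sfde)
\begin{equation}\label{state}
\left\{
\begin{array}{l}
dX(t)=b(t,\Theta(t))dt+\sigma(t,\Theta(t))dB(t)
+\int_{\R_0}\gamma(t,\Theta(t),\zeta)\wt N(dt,d\zeta);\quad t\in[0,T],\\[3pt]
X(t)=\xi(t),\quad u(t)=u_0(t);\quad t\in[-\delta,0],
\end{array}
\right.
\end{equation}
where
\[
\Theta(t):=(X(t),X_t,M(t),M_t,u(t),u_t),\qquad M(t):=\mathcal L(X(t)).
\]
Here $u$ is the control, $\mathcal L$ denotes the law, and
$Y_t:=\{Y(t-s)\}_{s\in[0,\delta]}$ is the memory segment of a path $Y$. The filtration
$\mathbb F=(\mathcal F_t)$ satisfies the usual conditions, $B$ is an
$\mathbb F$-Brownian motion, and $\wt N$ is an independent compensated
$\mathbb F$-Poisson random measure with L\'evy measure $\nu$ on
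$\R_0=\R\setminus\{0\}$. Laws are measured in the norm used by Agram and
{\O}ksendal \cite{AO}.

\begin{definition}
$\mathcal M_0$ is the space of finite signed measures on $\R$, with
\[
\|\mu\|_{\mathcal M_0}^2:=\int_\R\Big|\int_\R e^{-ixy}\mu(dx)\Big|^2e^{-y^2}dy .
\]
We put $\mathcal M_0^\delta:=L^2([0,\delta];\mathcal M_0)$, and we let $\mathcal C$ be
the space of bounded Borel functions on $[0,\delta]$ with the supremum norm.
\end{definition}

The main results of \cite{AO} are a sufficient and a necessary maximum principle for
\eqref{state}, Theorems 4.5 and 4.6 there.\footnote{We refer throughout to the version
of 25 October 2017, and read $t-s$ for the misprint $t+s$ in its formula (1.3). We have
not compared it with the correction published in the journal.} Each has its own duality
computation. The necessary principle also relies on the derivatives of $X$ and $M$ with
respect to the control, and on the time derivative of the latter. Linearizing the state
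equation is the usual route in mean-field control; see Carmona and Delarue \cite{CD}
and, for a recent path-dependent instance, Hafsi, Mekkaoui and Pham \cite{HMP}. A
complete proof along that route has to solve the linearized equation, show that the
difference quotients of the state converge to its solution, differentiate the cost, and
then eliminate that solution by duality.

We avoid these steps. One application of It\^o's product rule to the difference of two
states gives
\[
J(u)-J(\wh u)=\text{a term linear in }u-\wh u\;+\;\text{two Taylor remainders},
\]
where $J$ is the performance functional. The sign of the remainders gives the
sufficient principle, and their size gives the necessary one. The only estimate we need
for \eqref{state} is the one that proves existence of its solution. No result of
\cite{AO} is used.

The ingredients have the following history.
\begin{itemize}
\item The use of concavity is the classical argument of Mangasarian \cite{Ma}, carried
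over to jump diffusions by Framstad, {\O}ksendal and Sulem \cite{FOS}. We claim no new
idea there. The saving is that the same computation also yields the necessary principle.
\item Increment formulas go back to Rozonoer \cite{Ro}. The closest stochastic
computation we know is that of Kerimkulov, \v Si\v ska and Szpruch
\cite[Lemma 2.3]{KSS}, for diffusions without memory or mean field, under assumptions on
second derivatives. The preprint \cite{RF} derives a maximum principle for jump
diffusions from a different increment identity, built on the conditional expected cost.
\item In shape optimization, Ito, Kunisch and Peichl \cite{IKP} differentiate a cost
using only Lipschitz dependence of the state on the parameter. We use the same idea.
\end{itemize}

Section 2 fixes the notation and Section 3 treats the state equation. Section 4 contains
the increment formula and the two principles. In Section 5 we remove the second adjoint
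equation and give the examples that explain our reading of the statements in \cite{AO}.

\section{Generalities}

\begin{description}
\item[a)] Coefficients and controls.
\end{description}
Let $\mathcal U\subseteq\R$ be convex. We write $\theta=(x,\bar x,m,\bar m,u,\bar u)$
for a point of
\[
\R\times\mathcal C\times\mathcal M_0\times\mathcal M_0^\delta\times\mathcal U\times\mathcal C,
\]
and $|\theta|^2$ for the sum of the squared norms of its components. The coefficients
are collected in one function $F:=(b,\sigma,\gamma)$ with values in the Hilbert space
$\R\times\R\times L^2(\nu)$, whose inner product is written with a dot. All data may be
random. The processes obtained by evaluating them, or their derivatives, along adapted
arguments are taken to be progressively measurable, and predictable versions are used in
$\wt N$-integrals.

The controller's information is a filtration $\mathbb G=(\mathcal G_t)$ with
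$\mathcal G_t\subseteq\mathcal F_t$. The admissible controls form a convex set $\Uad$ of
measurable, $\mathbb G$-adapted, $\mathcal U$-valued processes on $(0,T]$ whose segments
lie in $\mathcal C$. On $[-\delta,0]$ a control is extended by $u_0$, and a perturbation
of a control by $0$.

\begin{description}
\item[b)] Spaces of processes.
\end{description}
\begin{itemize}
\item $\mathcal S^2$ consists of the adapted c\`adl\`ag processes with
$\|Y\|^2_{\mathcal S^2}:=\E[\sup_t|Y(t)|^2]<\infty$.
\item $\mathbb L^2$ and $\mathbb L^2_\nu$ consist of the square integrable integrands for
$B$ and $\wt N$.
\item $\mathbb K$ is the dual of $\mathcal M_0$. A subscript $\mathbb K$ indicates
$\mathbb K$-valued processes.
\end{itemize}
The letter $C$ denotes a constant that may change from line to line.

\section{Solvability and stability of memory mf-sfde}

The following assumptions are in force throughout.
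\begin{itemize}
\item The initial path $\xi$ is $\mathcal F_0$-measurable and c\`adl\`ag, with
$\E[\sup_t|\xi(t)|^2]<\infty$.
\item $F$ is Lipschitz in $(x,\bar x,m,\bar m)$, uniformly in its other arguments.
\item $\E\int_0^T|F(t,0,0,\mu_0,\mu_0,u(t),u_t)|^2dt<\infty$ for each $u\in\Uad$, where
$\mu_0$ is the unit mass at $0$.
\end{itemize}
Part (a) below is the existence theorem of \cite{AO}. The proof is the standard Picard
argument.

\begin{theorem}\label{exist}
(a) For each $u\in\Uad$, equation \eqref{state} has a unique solution
$X^u\in\mathcal S^2$.

(b) If $F$ is Lipschitz in all of $\theta$, uniformly in $(t,\omega)$, and $u,v\in\Uad$
satisfy $|u-v|\le\epsilon$ for a constant $\epsilon$, then
$\|X^u-X^v\|_{\mathcal S^2}\le C\epsilon$.
\end{theorem}

\begin{proof}
Since $|e^{-iay}-e^{-icy}|\le|y||a-c|$ and $\int y^2e^{-y^2}dy<1$, any two random
variables satisfy
\begin{equation}\label{law}
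\|\mathcal L(\eta_1)-\mathcal L(\eta_2)\|^2_{\mathcal M_0}\le\E|\eta_1-\eta_2|^2 .
\end{equation}
For $Y\in\mathcal S^2$, let $\Phi_uY$ be the right-hand side of \eqref{state} in integral
form, with $\Theta$ built from $Y$, its laws and $u$, and let $\Phi_uY=\xi$ on
$[-\delta,0]$. Put $d_t(Y,Z):=\E[\sup_{s\le t}|Y(s)-Z(s)|^2]$. The Cauchy--Schwarz and
Doob inequalities, the It\^o isometry, the Lipschitz condition and \eqref{law} give
\begin{equation}\label{picard}
d_t(\Phi_uY,\Phi_vZ)\le C\int_0^t\big(d_s(Y,Z)+\epsilon^2\big)ds,
\end{equation}
where in case (a) we take $v=u$ and $\epsilon=0$. In that case, since
$\Phi_u0\in\mathcal S^2$, we see that $\Phi_u$ maps $\mathcal S^2$ into itself. By
iteration, $d_T(\Phi_u^nY,\Phi_u^nZ)\le\frac{(CT)^n}{n!}d_T(Y,Z)$. So a power of $\Phi_u$
is a contraction, which proves (a). For (b), take $Y=X^u$ and $Z=X^v$ in \eqref{picard}
and apply Gronwall's lemma.
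\end{proof}

\section{Optimal control of memory mf-sfde}

The performance of $u\in\Uad$ is
\[
J(u):=\E\Big[\int_0^T\ell(t,\Theta(t))dt+h(X(T),M(T))\Big],
\]
where both terms are assumed absolutely integrable.

\begin{problem}\label{prob}
Maximize $J$ over $\Uad$.
\end{problem}

Fix a candidate $\wh u\in\Uad$, with associated $\wh X,\wh M,\wh\Theta$. Its adjoint
processes, specified below, are denoted by $\mathbf p=(p^0,q^0,r^0)$ and $(p^1,q^1,r^1)$.

\begin{definition}
The Hamiltonian of \cite{AO}, evaluated at the adjoint processes, is
\[
H(t,\theta):=H^0(t,\theta)+\langle p^1(t),m'\rangle,\qquad
H^0(t,\theta):=\ell(t,\theta)+\mathbf p(t)\cdot F(t,\theta),
\]
where $m'$ stands for the time derivative of the law.
\end{definition}

We follow the convention stated at the start of the proof of \cite[Theorem 4.6]{AO}. The
last term of $H$ is regarded as a linear function of $m$ alone, so that along a curve of
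measures $\mu$,
\begin{equation}\label{conv}
\langle\nabla_mH(t),\mu(t)\rangle
=\langle\nabla_mH^0(t),\mu(t)\rangle+\langle p^1(t),\mu'(t)\rangle .
\end{equation}
The other partial derivatives of $H$ are those of $H^0$, and $H$ is concave exactly when
$H^0$ is. All derivatives of $H^0(t,\cdot)$ and $h$ are taken at $\wh\Theta(t)$ and
$(\wh X(T),\wh M(T))$. We assume that these two functions are Fr\'echet differentiable
there, jointly in their arguments, as the chain rule in \cite{AO} requires.

The \emph{advanced term} $\nabla_{\bar x}H^t$ is the process defined by
\begin{equation}\label{adv}
\int_0^T\nabla_{\bar x}H^t\,Y(t)dt=\int_0^T\langle\nabla_{\bar x}H(t),Y_t\rangle dt
\end{equation}
for all measurable processes $Y$ with bounded paths that vanish on $[-\delta,0]$. The
same rule defines $\nabla_{\bar u}H^t$ and, with $\mathcal M_0$-valued $Y$,
$\nabla_{\bar m}H^t$. Any statement containing one of these terms presupposes that it
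exists. There are two adjoint equations on $[0,T]$.

\begin{itemize}
\item The first is for $\mathbf p\in\mathcal S^2\times\mathbb L^2\times\mathbb L^2_\nu$:
\begin{equation}\label{p0}
\left\{
\begin{array}{l}
dp^0(t)=-[\partial_xH(t)+\E(\nabla_{\bar x}H^t|\mathcal F_t)]dt+q^0(t)dB(t)
+\int_{\R_0}r^0(t,\zeta)\wt N(dt,d\zeta),\\[3pt]
p^0(T)=\partial_xh .
\end{array}\right.
\end{equation}
\item The second is for $(p^1,q^1,r^1)\in\mathcal S^2_{\mathbb K}\times
\mathbb L^2_{\mathbb K}\times\mathbb L^2_{\nu,\mathbb K}$:
\begin{equation}\label{p1}
\left\{
\begin{array}{l}
dp^1(t)=-[\nabla_mH(t)+\E(\nabla_{\bar m}H^t|\mathcal F_t)]dt+q^1(t)dB(t)
+\int_{\R_0}r^1(t,\zeta)\wt N(dt,d\zeta),\\[3pt]
p^1(T)=\nabla_mh .
\end{array}\right.
\end{equation}
\end{itemize}

By \eqref{conv}, the drift of \eqref{p1} acts on curves and not on single measures, so
the equation has a meaning only when paired with a curve $\mu$. In
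$d\langle p^1,\mu\rangle=\langle dp^1,\mu\rangle+\langle p^1,\mu'\rangle dt$ the two terms
containing $\mu'$ cancel, and the paired equation reads
\begin{equation}\label{paired}
d\langle p^1,\mu\rangle
=-\langle\nabla_mH^0(t)+\E(\nabla_{\bar m}H^t|\mathcal F_t),\mu\rangle dt
+\langle q^1,\mu\rangle dB+\int_{\R_0}\langle r^1,\mu\rangle\wt N(dt,d\zeta).
\end{equation}
Of a solution of \eqref{p1} we ask only the terminal condition and \eqref{paired} for the
curves $\mu=\mathcal L(X^u(\cdot))-\wh M$, $u\in\Uad$. These are the curves with which the
equation is paired in the proof of \cite[Theorem 4.5]{AO}; see also Remark \ref{DM}. Note
that \eqref{paired} makes sense whether or not $\mu$ is differentiable. As in \cite{AO},
solvability of the adjoint equations is a hypothesis.

Given a second control $u$, a tilde denotes an increment: $\wt u=u-\wh u$,
$\wt X=X^u-\wh X$, $\wt\ell(t)=\ell(t,\Theta(t))-\ell(t,\wh\Theta(t))$, and so on. The
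expectations below, like the corresponding ones in \cite{AO}, require the following
condition.
\begin{description}
\item[(I)] Each partial derivative of $H^0$ and $h$, and each of $\nabla_{\bar x}H^t$ and
$\nabla_{\bar m}H^t$, applied to the corresponding increment, is integrable (for
$dt\,d\mathbb P$, or for $d\mathbb P$ in the case of $h$).
\end{description}
Define the first-order term in the control and the two Taylor remainders by
\begin{align*}
D(t)&:=\partial_uH(t)\wt u(t)+\langle\nabla_{\bar u}H(t),\wt u_t\rangle,\\
R(t)&:=H^0(t,\Theta(t))-H^0(t,\wh\Theta(t))-\langle\nabla H^0(t),\wt\Theta(t)\rangle,\\
R_h&:=\wt h-\partial_xh\,\wt X(T)-\langle\nabla_mh,\wt M(T)\rangle,
\end{align*}
and the first-order term in the law by
\[
\Lambda(\mu):=\E\Big[\int_0^T\langle\nabla_mH^0(t)+\nabla_{\bar m}H^t,\mu(t)\rangle dt
+\langle\nabla_mh,\mu(T)\rangle\Big].
\]

\begin{lemma}[Increment formula]\label{incr}
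If $\mathbf p$ solves \eqref{p0} and $u\in\Uad$ satisfies (I), then
\begin{equation}\label{formula}
J(u)-J(\wh u)=\E\Big[\int_0^T\big(D(t)+R(t)\big)dt+R_h\Big]+\Lambda(\wt M).
\end{equation}
If \eqref{p1} also has a solution, then $\Lambda(\wt M)=0$.
\end{lemma}

\begin{proof}
Since $\wt X$ is adapted and $\wt X(0)=0$, It\^o's product rule for $p^0\wt X$ gives
\[
\E[\partial_xh\,\wt X(T)]
=\E\int_0^T\Big(\mathbf p(t)\cdot\wt F(t)
-[\partial_xH(t)+\nabla_{\bar x}H^t]\wt X(t)\Big)dt .
\]
Here the stochastic integrals have mean zero. Indeed, the integrand $r^0\wt\gamma$ coming
from the jumps is integrable for $\nu(d\zeta)dt\,d\mathbb P$. Every other integrand is a
square integrable one times the left limit of a process in $\mathcal S^2$, so the
Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities apply.

Now substitute $\mathbf p\cdot\wt F=R+\langle\nabla H^0,\wt\Theta\rangle-\wt\ell$. By
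\eqref{adv}, the $x$ and $\bar x$ parts of $\langle\nabla H^0,\wt\Theta\rangle$ cancel the
square bracket, and there remains
\[
\E\Big[\int_0^T\wt\ell(t)dt+\partial_xh\,\wt X(T)\Big]
=\E\int_0^T\Big(D(t)+R(t)
+\langle\nabla_mH^0(t)+\nabla_{\bar m}H^t,\wt M(t)\rangle\Big)dt .
\]
Adding $\E[\langle\nabla_mh,\wt M(T)\rangle+R_h]$ to both sides gives \eqref{formula}.
Finally, $\wt M$ is deterministic and bounded, and $\wt M(0)=0$. So integrating
\eqref{paired} over $[0,T]$ and taking expectations gives $\Lambda(\wt M)=0$.
\end{proof}

\subsection{A sufficient maximum principle}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Let $\wh u\in\Uad$ be such that \eqref{p0} and \eqref{p1} have solutions, and let (I) hold
for each $u\in\Uad$. Assume the following, almost surely for each $t$.
\begin{itemize}
\item (Concavity) $H(t,\cdot)$ and $h$ are concave.
\item (Maximum condition) For each $u\in\Uad$,
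\[
\E[H(t,\wh X(t),\wh X_t,\wh M(t),\wh M_t,u(t),u_t)|\mathcal G_t]
\le\E[H(t,\wh\Theta(t))|\mathcal G_t].
\]
\end{itemize}
Then $\wh u$ solves Problem \ref{prob}.
\end{theorem}

\begin{proof}
Let $u\in\Uad$. By concavity $R\le0$ and $R_h\le0$, so by Lemma \ref{incr} it is enough
to show that $\E[D(t)]\le0$. For $0<\lambda\le1$, the maximum condition for the control
$\wh u+\lambda\wt u$ shows that
\[
\frac1\lambda\Big(H^0\big(t,\wh\Theta(t)+\lambda(0,0,0,0,\wt u(t),\wt u_t)\big)
-H^0(t,\wh\Theta(t))\Big)
\]
has nonpositive mean. By concavity this quotient increases to $D(t)$ as
$\lambda\downarrow0$. Monotone convergence completes the proof.
\end{proof}

\begin{remark}\rm
For this theorem partial derivatives are enough. The proof uses only that the one-sided
directional derivative $g(w)$ of $H^0$, or of $h$, equals the sum $L(w)$ of the partial
derivatives applied to $w$. By concavity $g$ is superadditive, so $g\ge L$. Write
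$w=w_1+w_2$, where $w_1$ is the $u$-component. Then
$L(w_1)=g(w_1)\ge g(w)+g(-w_2)\ge g(w)-L(w_2)$, so $g\le L$.
\end{remark}

\subsection{A necessary maximum principle}

We now drop concavity and (I), and impose the assumptions of \cite[Section 4.2]{AO}.
\begin{description}
\item[(N1)] $F$, $\ell$ and $h$ have bounded partial derivatives in the components of
$\theta$.
\item[(N2)] If $\pi\in\Uad$ is bounded, then $\wh u+\lambda\pi\in\Uad$ for all small
$|\lambda|$.
\item[(N3)] If $s\in[0,T]$ and $\alpha$ is bounded and $\mathcal G_s$-measurable, then
$\alpha\mathbf 1_{(s,T]}\in\Uad$.
\end{description}
Put $G(t):=\partial_uH(t)+\nabla_{\bar u}H^t$. The second term is written
$\nabla_{\bar u}H_t$ in \cite{AO}.

\begin{theorem}[Necessary maximum principle]\label{nec}
Assume (N1)--(N3), and let $\wh u\in\Uad$ be such that \eqref{p0} and \eqref{p1} have
solutions. Then for each bounded $\pi\in\Uad$ the following derivative exists:
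\begin{equation}\label{grad}
\frac{d}{d\lambda}J(\wh u+\lambda\pi)\Big|_{\lambda=0}=\E\int_0^TG(t)\pi(t)dt .
\end{equation}
Moreover, these two statements are equivalent:
\begin{description}
\item[(i)] The derivative \eqref{grad} vanishes for all bounded $\pi\in\Uad$.
\item[(ii)] $\E[G(t)|\mathcal G_t]=0$ for almost every $t\in[0,T)$.
\end{description}
\end{theorem}

\begin{proof}
Take $u=\wh u+\lambda\pi$ with $\lambda\ne0$, and put $S:=|\lambda|+\sup_t|\wt X(t)|$.
Theorem \ref{exist}(b) and \eqref{law} give
\[
\E[S^2]\le C\lambda^2,\qquad|\wt\Theta(t)|\le CS\quad\text{for all }t .
\]
By (N1), $H^0(t,\cdot)$ has the Lipschitz constant $K(t):=C(1+|\mathbf p(t)|)$, and
$K\in\mathbb L^2$. Replacing $Y(t)$ by $\pm Y(t)$ in \eqref{adv}, with the sign that makes
the left integrand nonnegative, gives
$\int_0^T|\nabla_{\bar x}H^t\,Y(t)|dt\le\int_0^TK(t)\|Y_t\|dt$. The same holds for
$\bar m$ and $\bar u$. Hence (I) holds and $G$ is integrable.

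The ratio $|R(t)|/S$ is at most $CK(t)$, and by the definition of the Fr\'echet derivative
it tends to $0$ wherever $S\to0$. Every sequence $\lambda_n\to0$ has a subsequence along
which $S\to0$ almost surely. So by dominated convergence $R/S\to0$ in
$L^2(dt\,d\mathbb P)$, and
\[
\E\int_0^T|R(t)|dt\le\|R/S\|_{L^2(dt\,d\mathbb P)}\,\big(T\,\E[S^2]\big)^{1/2}=o(\lambda).
\]
In the same way $\E|R_h|=o(\lambda)$. Since $\int_0^TD\,dt=\lambda\int_0^TG\pi\,dt$ by
\eqref{adv}, Lemma \ref{incr} gives \eqref{grad}.

If (ii) holds, conditioning on $\mathcal G_t$ in \eqref{grad} gives (i). Conversely,
assume (i). By the Lebesgue differentiation theorem for the Bochner integrable map
$G:[0,T]\to L^1(\mathbb P)$, almost every $t$ satisfies
$\frac1\epsilon\int_t^{t+\epsilon}G(s)ds\to G(t)$ in $L^1(\mathbb P)$ as
$\epsilon\downarrow0$. Fix such a $t$ and a bounded $\mathcal G_t$-measurable $\alpha$.
Apply (i) to $\alpha\mathbf 1_{(t,T]}$ and $\alpha\mathbf 1_{(t+\epsilon,T]}$ and
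subtract, to get $\E[\alpha\int_t^{t+\epsilon}G(s)ds]=0$. Dividing by $\epsilon$ and
passing to the limit gives $\E[\alpha G(t)]=0$, which is (ii).
\end{proof}

\begin{remark}\label{DM}\rm
The proof of \cite[Theorem 4.6]{AO} takes the derivative
$DM(t)=\lim_{\lambda\to0}\wt M(t)/\lambda$ as given, and pairs \eqref{p1} with $DM$
instead of $\wt M$. Our proof covers that notion of solution too. It gives
$\Lambda(DM)=0$, so $\Lambda(\wt M)=o(\lambda)$ by dominated convergence, and this is all
we need in \eqref{formula}.
\end{remark}

\section{Applications}

The proofs of the two principles are complete, and nothing in this section is needed for
them.

\subsection{Removing the second adjoint equation}

Equation \eqref{p1} entered only through the identity $\Lambda(\wt M)=0$. This identity is
a real restriction; see Example \ref{ex1}. It can, however, be arranged by changing $\ell$
and $h$ without changing $J$. Put
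\[
k(t):=\E[\nabla_mH^0(t)+\nabla_{\bar m}H^t],\qquad\kappa:=\E[\nabla_mh],
\]
and assume that these expectations exist in $\mathbb K$, with
$k\in L^2([0,T];\mathbb K)$. Writing $\varepsilon_x$ for the unit mass at $x$, define
\[
\varphi(t,x):=\langle k(t),\varepsilon_x\rangle,\qquad
\psi(x):=\langle\kappa,\varepsilon_x\rangle .
\]

\begin{theorem}\label{one}
Under this integrability assumption, let
$\mathbf p\in\mathcal S^2\times\mathbb L^2\times\mathbb L^2_\nu$ solve \eqref{p0} with
$\partial_x\varphi(t,\wh X(t))$ added inside the square bracket and $\psi'(\wh X(T))$ added
to the terminal value. Then Theorems \ref{suff} and \ref{nec} hold with this single
equation in place of \eqref{p0} and \eqref{p1}, provided that in Theorem \ref{suff}
concavity is required of $H^0(t,\theta)+\varphi(t,x)$ and $h(x,m)+\psi(x)$.
\end{theorem}

\begin{proof}
By the Riesz theorem, $\kappa$ is the real inner product of the Fourier transform with a
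complex function in $L^2(e^{-y^2}dy)$. Thus
$\psi(x)=\mathrm{Re}\int e^{-ixy}g(y)e^{-y^2}dy$ for some $g$ of norm $\|\kappa\|$. It
follows that $\psi$ is $C^1$ with $|\psi|+|\psi'|\le C\|\kappa\|$, and by Fubini's theorem
$\langle\kappa,m\rangle=\int\psi\,dm$. The same holds for $\varphi(t,\cdot)$ and $k(t)$.
Hence the data
\[
\ell^*:=\ell+\varphi(t,x)-\langle k(t),m\rangle,\qquad
h^*:=h+\psi(x)-\langle\kappa,m\rangle
\]
define the same functional $J$. For these data, \eqref{p0} is the equation in the
statement, and $\Lambda=0$ by the choice of $k$ and $\kappa$. Condition (I), the maximum
condition and $G$ are unaffected. The Lipschitz constant $K(t)$ grows by at most
$C\|k(t)\|$ and so stays in $\mathbb L^2$. Both proofs therefore apply.
\end{proof}

The two added terms are the counterparts of the Lions derivative terms in the adjoint
equation of \cite{CD}. For pointwise delay in that setting, see Guo, Xiong and Zheng
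\cite{GXZ}.

\subsection{Three examples}

Let $T=1$, $\xi=u_0=0$ and $dX(t)=\sin u(t)\,dt$, and let all bounded measurable
$\mathbb G$-adapted controls be admissible.

\begin{example}[The convention \eqref{conv} is needed]\label{ex1}\rm
Take $\ell=-\sqrt{1+u^2}$, $\wh u=0$ and $h=\int\psi\,dm$ with $\psi(x)=xe^{-x^2/4}$.
Since $\psi(x)$ is a constant multiple of $\int y\sin(xy)e^{-y^2}dy$, we have
$h\in\mathbb K$. If $m'$ were held fixed when differentiating in $m$, then $\mathbf p=0$
and $(p^1,q^1,r^1)=(h,0,0)$ would solve the adjoint equations. Concavity, the maximum
condition and (ii) would all hold. But a constant control $\lambda$ gives
$J=\psi(\sin\lambda)-\sqrt{1+\lambda^2}$, whose derivative at $0$ is $1$. So both
principles would be false.

Under \eqref{conv}, equation \eqref{p1} has no solution here, because
$\Lambda(\wt M)=\psi(\sin\lambda)$. Theorem \ref{one} does apply. It gives
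$p^0=\psi'(0)=1$ and the correct value $G=1$.
\end{example}

\begin{example}[Theorem \ref{nec} needs joint differentiability]\rm
Take $h=0$, $\wh u=0$ and $\ell=g(\bar x(0),\bar u(0))$, where
$g(a,c)=ac/\sqrt{a^2+c^2}$ and $g(0,0)=0$. The partial derivatives exist, are bounded and
vanish at the origin. So the zero processes solve the adjoint equations and (ii) holds.
But a constant control $\lambda$ gives $J\sim|\lambda|\int_0^1g(t,1)dt$ as $\lambda\to0$,
so the derivative in (i) does not exist.
\end{example}

\begin{example}[Condition (ii) can fail at a single time]\rm
In \cite{AO}, (ii) is stated for all $t\in[0,T)$. Take $h=0$, $\ell=\cos u$ and
$\wh u=\mathbf 1_{\{1/2\}}$. The zero processes solve the adjoint equations and (i) holds,
but $G(1/2)=-\sin1\ne0$.
\end{example}

\end{document}
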